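# THE WEIGHTED EMPIRICAL PROCESS UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

For pairwise or three-wise independent uniform observations and weights $q$ in Wellner's class, the largest possible tail of the $\rho_q$ distance from the empirical process to zero is determined asymptotically. In units of $(\log n)/2\pi$ it equals the Pyke–Shorack bound, truncated at one. Four-wise independence removes the logarithm. No finite degree of independence preserves Wellner's martingale inequality or the law of the iterated logarithm, and exact integral tests are obtained in place of the latter.

*AMS subject classifications.* Primary 60E15, 62G30; Secondary 60F15, 11K38.

*Key words and phrases.* Empirical process, $k$-wise independence, maximal inequality, integral test.

**1. Introduction.** Let $\xi_1,\xi_2,\ldots$ be uniform $(0,1)$ rv's, not assumed independent, and put
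$$S_n(t)=\sum_{i=1}^n(1_{[\xi_i\le t]}-t),\qquad U_n=n^{-1/2}S_n .$$
Let $\mathscr Q$ be the class of continuous functions $q$ on $[0,1]$ that are positive on $(0,1)$, symmetric about $\frac12$ and nondecreasing on $[0,\frac12]$, with $q^{-2}$ integrable. Unless otherwise stated, $q\in\mathscr Q$ and $\theta\in(0,\frac12]\cup\{1\}$. Write
$$M_n=\sup_{0<t\le\theta}\frac{|U_n(t)|}{q(t)},\qquad M_n^*=\max_{m\le n}\,(m/n)^{1/2}M_m,\qquad \sigma^2=\int_0^\theta q^{-2}\,dt .$$
When $\theta=1$ the point $t=1$ is omitted, and $M_n$ is the distance $\rho_q(U_n,0)$.

For independent observations and $\theta\le\frac12$, Wellner [16] proved that
$$P(M_n\ge4\lambda)\le\lambda^{-1}E(|T_n|1_{[|T_n|\ge\lambda]}),\tag{1}$$
where $T_n=n^{-1/2}\sum_{i\le n}Y_{\xi_i}(\theta)$ and
$$Y_x(t)=\frac{1_{[x\le t]}}{q(x)}-\int_0^{x\wedge t}\frac{ds}{(1-s)q(s)} .$$
From (1) he recovered, up to a constant factor, the inequality of Pyke and Shorack [15],
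$$P(M_n\ge\lambda)\le\lambda^{-2}\sigma^2 .\tag{2}$$
He also deduced a law of the iterated logarithm in the metric $\rho_q$ when $q^{-2-\delta}$ is integrable for some $\delta>0$; see also James [9].

The right side of (2) involves only the variance of $T_n$, which is the same for all pairwise independent samples. This suggests asking how far the three results extend to *$k$-wise independent* samples, in which any $k$ or fewer of the $\xi_i$ are independent. We answer this for every $k\ge2$. Let $\mathscr P_{n,k}$ be the set of laws of such samples of size $n$, and set
$$\ell_n=\frac{\log n}{2\pi}.$$
Our principal result, Theorem 3, is that for $k=2$ or $3$ and every $\lambda>0$
$$\lim_{n\to\infty}\ \sup_{P\in\mathscr P_{n,k}}P(M_n\ge\lambda\ell_n)=\min\{1,\lambda^{-2}\sigma^2\}.$$
Thus (2) fails, but after a change of scale its right side is the exact worst case, for each weight and each level. The same holds for $M_n^*$ with $\frac12\ell_n^2$ in place of $\ell_n$. The upper bounds, valid for all $n$, are in Theorem 1.

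Theorem 2 shows that (2) survives, with another constant, once $k\ge4$. Theorem 4 shows that (1) does not survive for any $k$. Finally, Theorem 5 gives an integral test for the worst almost sure growth of $\rho_q(U_n,0)$. The critical power of $\log n$ is $\frac52$ for $k=2,3$, then $\frac14$ for $k=4,5$, then $\frac16$ for $k=6,7$, and so on.

Limit theorems have long been known to fail under pairwise independence; see Janson [10]. The work closest to Theorem 3 is that of Narayanan [13], who showed that a three-wise independent $\pm1$ walk can have expected maximum of order $n^{1/2}\log n$, whereas for four-wise independent steps the order is $n^{1/2}$. Behind his example and ours are the Rademacher–Menshov inequality and the Hilbert-matrix examples showing that its logarithm is needed [11]. For general orthogonal sums the sharp factor is asymptotic to $\pi^{-1}\log n$, the norm of triangular truncation [12]. The constants here are different, because the increments of $S_n$ must come from nonnegative counts.

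The exponent $\frac52$ appears as an upper bound in the metric discrepancy theorem of Cassels [6] and Erdős and Koksma [7]. To our knowledge, neither its optimality under pairwise independence nor the limits in Theorem 3 have been established before.

Below, $\|\cdot\|_p$ is the $L_p$ norm, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants that may change from line to line.

**2. The inequalities.** Pairwise independence does not make $U_n(t)/(1-t)$ a martingale. We therefore dominate the supremum by a quadratic form, whose mean depends only on pairs of observations. Lemma 1 rests on the classical square-root factorization of the summation matrix (cf. [3]). An average over phases inserts the weights without the factor two of Lemma 1 in [16]. Put $\gamma_m=\pi^{-1}\log m+\frac43$.

LEMMA 1. *Let $0<r_1\le\cdots\le r_m$. There is a nonnegative definite real matrix $A=(a_{ij})$ with $a_{jj}\le\gamma_m^2/r_j^2$ such that, for any vectors $x_1,\ldots,x_m$ in a Euclidean space,*
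$$\max_{l\le m}\,|x_1+\cdots+x_l|^2/r_l^2\le\sum_{i,j}a_{ij}\langle x_i,x_j\rangle .$$

PROOF. Let $c_j=\binom{2j}{j}4^{-j}$. These are the coefficients of $(1-z)^{-1/2}$, so $\sum_{j=0}^lc_jc_{l-j}=1$. Wallis' bound $c_j^2\le1/(\pi j)$ gives $\sum_{j<m}c_j^2\le\gamma_m$.

Let $\zeta$ be a standard Cauchy rv and $\chi_j=\exp(\sqrt{-1}\,\zeta\log r_j)$. Then $E\chi_j\bar\chi_l=r_j/r_l$ for $j\le l$. With $y_i=\sum_{j\le i}c_{i-j}\chi_jx_j/r_j$ we have
$$E\Big(\bar\chi_l\sum_{i\le l}c_{l-i}y_i\Big)=E\Big(\bar\chi_l\sum_{j\le l}\chi_jx_j/r_j\Big)=(x_1+\cdots+x_l)/r_l .$$
By the Cauchy–Schwarz inequality, the squared norm of this vector is at most $\gamma_mE\sum_{i\le m}|y_i|^2$. This is a quadratic form of the required kind. □

LEMMA 2. *Let $\theta\le\frac12$ and $m\ge1$. There is a map $\Phi$ from $(0,1)$ to a Euclidean space, with $E\Phi(\xi_1)=0$ and $E|\Phi(\xi_1)|^2\le(\gamma_m+1)^2\sigma^2$, such that for all $u\geq1$ and $x_1,\ldots,x_u\in(0,1)$*
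$$\sup_{0<t\le\theta}\frac{|\sum_{i\le u}(1_{[x_i\le t]}-t)|}{q(t)}\le\Big|\sum_{i\le u}\Phi(x_i)\Big|+\frac{2^{1/2}u\sigma}{m+1}.\tag{3}$$

PROOF. As in [16], put $Q_x(t)=(1_{[x\le t]}-t)/(1-t)$ and $r(t)=q(t)/(1-t)$, so that $dY_x=r^{-1}dQ_x$. The processes $Q_{\xi_1}$ and $Y_{\xi_1}$ are centered and have orthogonal increments. Their variances at $t$ are $t/(1-t)$ and $\int_0^tq^{-2}\,ds$.

Choose $0=t_0<\cdots<t_{m+1}=\theta$ so that $1/q$ has the same integral over each $[t_j,t_{j+1}]$. This integral is at most $2^{-1/2}\sigma/(m+1)$. Let $Q=\sum_iQ_{x_i}$ and $Y=\sum_iY_{x_i}$. The left side of (3) is $\sup|Q|/r$. For $t_j<t\le t_{j+1}$,
$$\frac{|Q(t)|}{r(t)}\le\frac{|Q(t_j)|}{r(t_j)}+\frac1{r(t)}\Big|\int_{(t_j,t]}r\,dY\Big|,$$
where the first term is absent if $j=0$.

Since $r$ is nondecreasing, $r(t)^{-1}\int_{(t_j,t]}r\,dY$ is an average of differences $Y(t)-Y(s)$ with $t_j\le s\le t$. Now $Y$ is a nondecreasing step function minus a nondecreasing continuous function, and the latter grows by at most $2^{1/2}u\sigma/(m+1)$ on $[t_j,t_{j+1}]$. Each of these differences therefore has modulus at most
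$$|Y(t_{j+1})-Y(t_j)|+2^{1/2}u\sigma/(m+1).$$

Take $A$ from Lemma 1 with $r_j=r(t_j)$, and define
$$\Phi_1(x)=A^{1/2}\big(Q_x(t_j)-Q_x(t_{j-1})\big)_{j\le m},\qquad \Phi_2(x)=\big(Y_x(t_j)-Y_x(t_{j-1})\big)_{j\le m+1}.$$
We have proved (3) with $|\sum\Phi_1(x_i)|+|\sum\Phi_2(x_i)|$ in place of $|\sum\Phi(x_i)|$. By orthogonality, $E|\Phi_2(\xi_1)|^2=\sigma^2$ and
$$E|\Phi_1(\xi_1)|^2\le\gamma_m^2\sum_{j\le m}r(t_j)^{-2}\int_{t_{j-1}}^{t_j}(1-s)^{-2}ds\le\gamma_m^2\sigma^2 .$$
The map $\Phi=\big((1+\gamma_m^{-1})^{1/2}\Phi_1,\ (1+\gamma_m)^{1/2}\Phi_2\big)$ has the stated properties. □

We shall also use the elementary bound
$$t/q(t)\le\int_0^tq^{-1}\,ds\le t^{1/2}\sigma,\qquad 0<t\le\theta\le\tfrac12.\tag{4}$$

THEOREM 1. *If $\xi_1,\ldots,\xi_n$ are pairwise independent, then*
$$\|M_n\|_2\le(\ell_n+4)\,\sigma\tag{5}$$
*and, with an absolute constant $C$,*
$$\|M_n^*\|_2\le\{\tfrac12\ell_n^2+C(\ell_n+1)^{3/2}\}\,\sigma .\tag{6}$$

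PROOF. It is enough to treat $\theta\le\frac12$. The case $\theta=1$ follows by adding the squared bounds for the samples $(\xi_i)$ and $(1-\xi_i)$ on $(0,\frac12]$.

The vectors $\Phi(\xi_i)$ are orthogonal in $L_2$. Lemma 2 with $m=\lfloor n^{1/2}\rfloor$ therefore gives $\|M_n\|_2\le(\gamma_m+1+2^{1/2})\sigma$, which implies (5).

For (6), let $h\ge1$ be an integer, $u=\lceil n^{1/2}\rceil$ and $B=\lceil n^{1/(2h)}\rceil$. For $0\le l\le h$, cut $\{1,\ldots,n\}$ into consecutive *$l$-blocks* of length $uB^l$, the last possibly shorter. There is only one $h$-block.

Since $S_i(t)+it$ is nondecreasing in $i$, (4) shows that restricting the maximum in $n^{1/2}M_n^*$ to the ends of $0$-blocks lowers it by at most $u\sigma$. If $i$ is such an end, then $\{1,\ldots,i\}$ is a disjoint union of sets $I_1,\ldots,I_h$, where $I_l$ is an initial run of $(l-1)$-blocks, possibly empty, in some $l$-block.

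Apply Lemma 2 to $I_l$ with $m=B^l$. The last term in (3) is at most $2^{1/2}u\sigma$. To bound the other term, apply Lemma 1 with unit weights to the sums of $\Phi(\xi_i)$ over the at most $B$ sub-blocks of each $l$-block, and add over the $l$-blocks. This yields
$$E\max_{I_l}\Big|\sum_{i\in I_l}\Phi(\xi_i)\Big|^2\le\gamma_B^2(\gamma_{B^l}+1)^2n\sigma^2 .$$
Because $\pi^{-1}\log B\le\ell_n/h+\frac14$, we have $\gamma_B\le\ell_n/h+3$ and $\gamma_{B^l}+1\le l(\ell_n/h+3)$. Summing over $l$, and using $u\le2n^{1/2}$, we find
$$\|M_n^*\|_2\le\{\tfrac12(1+h^{-1})(\ell_n+3h)^2+5h\}\,\sigma .$$
Take $h=\lceil(\ell_n+1)^{1/2}\rceil$. □

With fourth moments available, standard chaining (cf. [4], [13]) removes the logarithms. We include the argument because Section 4 needs it. Let
$$K_n(t)=\max_{m\le n}\sup_{s\le t}|S_m(s)|,\qquad 0<t\le1 .$$

LEMMA 3. *Let $p\ge4$ be even and let the sample be $p$-wise independent. Then $\|K_n(t)\|_p\le C_p(nt)^{1/2}$ if $nt\ge1$, and $EK_n(t)^2\le3nt$ if $nt\le1$.*

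PROOF. The second assertion holds because $K_n(t)$ is at most the larger of $nt$ and $\#\{i\le n:\xi_i\le t\}$.

For the first, let $I$ be a set of at most $u$ indices, where $ut\ge1$, and let $S_I(s)=\sum_{i\in I}(1_{[\xi_i\le s]}-s)$. An increment of $S_I$ over an interval of length $v$ has the $p$th moment of a centered binomial rv. Its $L_p$ norm is therefore at most $C_p(uv)^{1/2}$ when $uv\ge1$.

Bisect $[0,t]$ repeatedly until the length $v$ of the pieces satisfies $1\le uv<2$. Each division point is reached from $0$ using at most one piece of each generation. Since $S_I(s)+us$ is nondecreasing, passing from the division points to all $s$ costs at most $2$. Hence
$$\Big\|\sup_{s\le t}|S_I(s)|\Big\|_p\le C_p\sum_{l\ge0}2^{l/p}(u2^{-l}t)^{1/2}+2\le C_p(ut)^{1/2}.$$

Next bisect the index range $(0,n]$ until the length $w$ of the pieces satisfies $1\le wt<2$. A piece of generation $l$ contains at most $2^{1-l}n$ integers. The last display and the monotonicity of $S_m(s)+ms$ in $m$ give
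$$\|K_n(t)\|_p\le C_p\sum_{l\ge0}2^{l/p}(2^{1-l}nt)^{1/2}+4\le C_p(nt)^{1/2}.\qquad\square$$

THEOREM 2. *If the sample is four-wise independent, then $\|M_n^*\|_2\le C\sigma$ with an absolute constant $C$.*

PROOF. Again assume $\theta\le\frac12$, and let $t_i=2^{-i}\theta$. By the monotonicity of $q$,
$$n^{1/2}M_n^*\le\sup_{i\ge1}\frac{K_n(2t_i)}{q(t_i)},\qquad\sum_{i\ge1}\frac{t_i}{q(t_i)^2}\le2\sigma^2 .\tag{7}$$
Bound the square of the supremum by the sum of the squares, and use Lemma 3 with $p=4$. □

**3. The examples.** We construct samples by prescribing their cell counts. Divide $\{1,\ldots,n\}$ into $R$ consecutive groups of equal size, and $(0,1)$ into $L\ge2$ cells of measure $1/L$. Let $N_{ab}$ be the number of observations of group $a$ that fall in cell $b$. For independent observations, the rows of $N=(N_{ab})$ are independent multinomial vectors. The following reduction to a moment problem is familiar for Bernoulli variables [2].

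LEMMA 4. *Let $N$ be a random $R\times L$ matrix of nonnegative integers with row sums $n/R$, whose mixed moments of order at most $k$ are those of the independent case. Given $N$, draw $\xi_1,\ldots,\xi_n$ from the law of an independent uniform sample conditioned to have counts $N$. Then the $\xi_i$ are uniform and $k$-wise independent.*

PROOF. Given $N$, the probability that $j\le k$ specified observations fall in specified cells is a constant times a product of falling factorials of the $N_{ab}$, of total degree $j$. Its mean is thus the same as in the independent case. Given their cells, the observations are independent and uniform in them. □

In Lemmas 5 and 6 the cells are the consecutive intervals of length $1/L$. Let $H$ be the Euclidean space of real $R\times L$ matrices with zero row sums, and write $z[a,b]=\sum_{a'\le a,\,b'\le b}z_{a'b'}$. If $n=RLd$ with $d$ an integer, then
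$$S_{aLd}(b/L)=(N-d)[a,b],$$
where $d$ is subtracted from every entry.

The next lemma is the main step. It plants an arbitrary bounded signal in a three-wise independent sample, and allows the signal to take up almost all of the variance.

LEMMA 5. *There is an absolute constant $d_0$ with the following property. Let $n=RLd$, where $d\ge d_0\log(RL)$ is an integer. Let $Z$ be a random element of $H$, defined on $(\Omega,\mathscr F,P)$, such that*
$$\max_{a,b}|Z_{ab}|\le d/4,\qquad E\langle Z,z\rangle^2\le(d-4)|z|^2\quad\text{for } z\in H.\tag{8}$$
*Then an extension of the space carries a random sign $\varepsilon$ and a three-wise independent sample of size $n$ such that, for all $a$ and $b$,*
$$E\big(\{S_{aLd}(b/L)-\varepsilon Z[a,b]\}^2\mid\mathscr F\big)\le n .\tag{9}$$

PROOF. Let $e$ be a uniformly chosen coordinate vector of $\mathbb R^L$, and let $\mathbf 1=(1,\ldots,1)$. In the independent case $N-d$ is centered, with covariance operator $d\,\mathrm{Id}$ on $H$. Its rows are independent, and each has third moment tensor $Ld\,E(e-L^{-1}\mathbf 1)^{\otimes3}$. We reproduce these moments in three steps. All auxiliary random choices are independent of one another and of $\mathscr F$.

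*Third moments.* Let $s=\lfloor d/4\rfloor$. Let $G$ have independent rows, each of which is a copy of $s(Le-\mathbf 1)$ with probability $d/(s^3L^2)$ and is zero otherwise. Then $G$ is a centered integer matrix in $H$, its entries are at least $-d/4$, and its third moments are the required ones. Its covariance is $\tau\,\mathrm{Id}$, where $\tau=d/(sL)\le3$.

*Rounding.* Write a real number as $x=j+v$, with $j$ an integer and $|v|\le\frac12$. Round it to $j\pm1$ with probabilities $\frac12(\frac12\pm v)^2$, and to $j$ with probability $\frac34-v^2$. Whatever $x$ is, the error has mean $0$ and variance $\frac14$. (This is triangular dither; see [8].)

For $z\in H$, round the first $L-1$ partial sums of every row independently. Let $\hat z\in H$ be the integer matrix with these partial sums. The error $\hat z-z$ is centered, and its entries are bounded by $3$. Its covariance operator $\Lambda$ does not depend on $z$, and
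$$\langle\Lambda y,y\rangle=\tfrac14\sum_a\sum_{b<L}(y_{ab}-y_{a,b+1})^2\le|y|^2 .$$
Rounding $-z$ produces the law of $-\hat z$.

*Second moments.* By (8), the operator
$$D=(d-\tau)\,\mathrm{Id}-\Lambda-E(Z\otimes Z)$$
on $H$ satisfies $0\le D\le d\,\mathrm{Id}$. Let $g$ be centered Gaussian with covariance $D$, let $\mathcal E$ be the event $[\max|g_{ab}|>d/4]$, and let $D'=E(1_{\mathcal E}\,g\otimes g)$. If $d_0$ is large enough, then
$$\operatorname{tr}D'\le\{E|g|^4\,P(\mathcal E)\}^{1/2}\le3^{1/2}RLd\,(2RLe^{-d/32})^{1/2}\le1 .$$
Let $f_j$ be orthonormal eigenvectors of $D'$ with eigenvalues $\mu_j$. Using independent fair signs, put
$$X=g1_{\mathcal E^c}+\sum_j\pm\mu_j^{1/2}f_j .$$
Then $X$ is symmetric, has covariance exactly $D$, and has entries bounded by $d/4+1$.

Finally, let $\varepsilon$ be a fair sign and set
$$N=d+G+\widehat{(\varepsilon Z+X)} .$$
This is an integer matrix with row sums $Ld$ and entries at least $d/4-4\ge0$. The rounded term is symmetric, is independent of $G$, and has covariance $(d-\tau)\,\mathrm{Id}$. So $N$ has the required moments up to order three, and Lemma 4 supplies the sample.

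Given $\mathscr F$ and $\varepsilon$, the matrix $N-d-\varepsilon Z$ is centered, with covariance $\tau\,\mathrm{Id}+D+\Lambda\le d\,\mathrm{Id}$. The functional $z\mapsto z[a,b]$ has squared norm at most $RL$, and (9) follows. □

For the signal we take a randomly translated conjugate Dirichlet kernel. In the case of $M_n^*$ the kernel has two variables, and its frequencies fill a hyperbolic cross.

LEMMA 6. *Let $0<\eta<\frac12$, $n\ge n_0(\eta)$ and $L=\lfloor n^{1/2}/\log n\rfloor$. Let $J$ be a set of integers in $[\eta L,(1-\eta)L]$, and let the numbers $x_j\in[\eta,\log n]$, $j\in J$, satisfy*
$$\alpha\equiv L^{-1}\sum_{j\in J}x_j^{-2}\le1 .$$
*Then each of the following events has probability at least $(1-\eta)\alpha$ under some law in $\mathscr P_{n,3}$:*

(i) $|U_n(j/L)|\ge(1-\eta)\,\ell_n x_j$ *for some* $j\in J$;

(ii) $n^{-1/2}\max_{m\le n}|S_m(j/L)|\ge(1-\eta)\,\frac12\ell_n^2x_j$ *for some* $j\in J$.

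PROOF. All estimates below are uniform in $J$ and the $x_j$. Take $R=1$ in case (i) and $R=L$ in case (ii). Let $d=\lfloor n/(RL)\rfloor$ and $n'=RLd$. Then $d\ge\lfloor(\log n)^2\rfloor$ and $n'\sim n$.

Let $V=n^{1/2}/(\log n)^3$. On the group $\mathbb Z_R\times\mathbb Z_L$ define, in the two cases respectively,
$$F(a,b)=2\sum_{w\le V}\sin\frac{2\pi wb}{L},\qquad F(a,b)=4\sum_{vw\le V}\sin\frac{2\pi va}{L}\,\sin\frac{2\pi wb}{L},$$
where $v$ and $w$ run over positive integers. The rows of $F$ sum to zero, and $|F(a,b)|\le4V(1+\log V)$. Since $V<L/2$, $F$ is a sum of distinct characters with coefficients of modulus one. Hence $z\mapsto(RL)^{-1}F*z$ is a contraction.

For $1\le i\le R$ and $j\in J$, select the pair $(i,j)$ with probability $x_j^{-2}/(RL)$, and in that event set
$$Z_{ab}=x_j\Big(\frac{d-4}{RL}\Big)^{1/2}F(i-a,j-b).$$
With the remaining probability $1-\alpha$ set $Z=0$. Then
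$$E\langle Z,z\rangle^2\le(d-4)\,|(RL)^{-1}F*z|^2\le(d-4)|z|^2,$$
$$|Z_{ab}|\le4d\,(n')^{-1/2}V(1+\log V)\log n=O(d/\log n).$$
So Lemma 5 provides a sample of size $n'$. Complete it with $n-n'$ independent observations.

It remains to evaluate $Z[i,j]$ at the selected pair. For $1\le v\le V$ let
$$g_v(j)=\frac2L\sum_{b=0}^{j-1}\sin\frac{2\pi vb}{L}=\frac{\cos(\pi v/L)-\cos(\pi v(2j-1)/L)}{L\sin(\pi v/L)} .$$
Clearly $|g_v(j)|\le1/v$. Call an index $j\in\{1,\ldots,L\}$ *interior* if $\sin(\pi(j-\frac12)/L)\ge(\log n)^{-1/2}$. Every member of $J$ is interior, and so is a proportion $1-o(1)$ of all indices.

We have $L^{-1}\cot(\pi v/L)=(\pi v)^{-1}+O(v/L^2)$. For interior $j$, the partial sums over $v$ of $\cos(\pi v(2j-1)/L)$ are $O((\log n)^{1/2})$, while the coefficients $1/(L\sin(\pi v/L))$ decrease in $v$ and are at most $\frac12$. Summation by parts gives, for interior $j$,
$$\sum_{v\le y}g_v(j)=\pi^{-1}\log y+O((\log n)^{1/2}),\qquad1\le y\le V.\tag{10}$$

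Note that $\pi^{-1}\log V\sim\ell_n$. In case (i), therefore,
$$Z[1,j]=x_j\{(d-4)L\}^{1/2}\sum_{w\le V}g_w(j)\sim n^{1/2}\ell_nx_j .$$
In case (ii), $Z[i,j]=x_j\{(d-4)RL\}^{1/2}\sum_{vw\le V}g_v(i)g_w(j)$. For interior $i$, two applications of (10) give
$$\begin{aligned}\sum_{vw\le V}g_v(i)g_w(j)&=\frac1\pi\sum_{v\le V}g_v(i)\log\frac Vv+O((\log n)^{3/2})\\&=\frac1\pi\int_1^V\sum_{v\le y}g_v(i)\,\frac{dy}y+O((\log n)^{3/2})\\&=\frac{(\log V)^2}{2\pi^2}+O((\log n)^{3/2}).\end{aligned}$$
Thus $Z[i,j]\sim n^{1/2}\,\frac12\ell_n^2x_j$.

Given the selected pair, (9) and Chebyshev's inequality show that $S_{iLd}(j/L)$ is within $(n\log n)^{1/2}$ of $\varepsilon Z[i,j]$ with probability at least $1-1/\log n$. In case (i) the added observations change this sum by less than $L$. Since $x_j\ge\eta$, both errors are negligible. □

THEOREM 3. *Let $k=2$ or $3$, $q\in\mathscr Q$, $\theta\in(0,\frac12]\cup\{1\}$ and $\lambda>0$. Then, as $n\to\infty$, both*
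$$\sup_{P\in\mathscr P_{n,k}}P(M_n\ge\lambda\ell_n)\qquad\text{and}\qquad\sup_{P\in\mathscr P_{n,k}}P(M_n^*\ge\tfrac12\lambda\ell_n^2)$$
*converge to* $\min\{1,\ \lambda^{-2}\int_0^\theta q^{-2}\,dt\}$.

PROOF. The upper bounds follow from Theorem 1 and Chebyshev's inequality.

For the lower bounds, choose $\lambda'>\lambda$ and a compact interval $I\subset(0,\theta)$ such that
$$\beta\equiv(\lambda')^{-2}\int_Iq^{-2}\,dt<1 .$$
Let $\eta$ be so small that $I\subset[\eta,1-\eta]$, that $(1-\eta)\lambda'\ge\lambda$, and that $\lambda'q\ge\eta$ on $I$. Apply Lemma 6 with $J=\{j:j/L\in I\}$ and $x_j=\lambda'q(j/L)$. Then $\alpha$ is a Riemann sum converging to $\beta$, so both lower limits are at least $(1-\eta)\beta$. Let $\eta\to0$. The supremum of the admissible values of $\beta$ is $\min\{1,\lambda^{-2}\sigma^2\}$. □

REMARK 1. The lower bound uses only that $q$ is continuous and positive on $(0,1)$. If $\int_0^\theta q^{-2}\,dt=\infty$, both limits equal $1$ for every $\lambda$. The integral condition in the definition of $\mathscr Q$ is therefore necessary for $M_n/\ell_n$ to be bounded in probability uniformly over $\mathscr P_{n,3}$. For independent observations it is not needed even for weak convergence in $\rho_q$ [14].

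We turn to inequality (1). That $k$-wise independent sums can have polynomial tails is known; see [2], [5]. The point of the next example is that the heavy tail can be hidden from $T_n$. From now on
$$p=2\lfloor k/2\rfloor .$$

THEOREM 4. *Let $k\ge2$, $q\equiv1$ and $\theta=\frac12$. There are $c>0$ and $n_0$, depending only on $k$, such that for $n\ge n_0$ and $1\le x\le n^{1/4}$ some law in $\mathscr P_{n,k}$ satisfies*
$$P(M_n\ge x)\ge cx^{-p},\qquad P(|T_n|\ge y)\le2e^{-y^2/2}\quad\text{for all } y>0.$$

PROOF. The function $s\mapsto Y_s(\frac12)$ has mean zero and modulus at most one. It is positive on $(0,\frac12]$ and negative on $(\frac12,1)$. Hence, for some $a\in(0,\frac12)$, its integral over $(a,a+\frac12]$ vanishes. Use this interval and its complement as the cells in Lemma 4, with $R=1$. Given the cells of the observations, the summands of $T_n$ are independent and centered. Hoeffding's inequality then gives the second assertion, whatever the law of the counts.

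Let $\nu$ be the count of $(a,a+\frac12]$, let $W=n^{-1/2}(2\nu-n)$, and let $\mu$ be the law of $W^2$ under independence. Choose $z$ in the support of $\mu$ with $2x/a\le z^{1/2}\le3x/a$.

For $0\le j\le p/2$, the masses $\mu[2j,2j+1]$ are bounded away from zero for large $n$, by the central limit theorem. Draw independent nodes $z_j$ from $\mu$ conditioned on these intervals, and let $\psi_j$ be the corresponding Lagrange interpolation polynomials of degree $p/2$. The nodes are at least one unit apart, so $|\psi_j(z)|\le Cx^p$. The signed measure
$$\tilde\mu=E\sum_j\psi_j(z)\delta_{z_j}$$
therefore satisfies $|\tilde\mu|\le Cx^p\mu$. Its moments of orders $0,\ldots,p/2$ are those of $\delta_z$.

If $\beta=cx^{-p}$ with $c$ small, it follows that $\mu'=\mu+\beta(\delta_z-\tilde\mu)$ is a probability measure on the support of $\mu$. It has the same first $p/2$ moments as $\mu$, and $\mu'\{z\}\ge\beta$. Take $W$ symmetric, with $W^2$ distributed as $\mu'$. Its moments up to order $p+1\ge k$ are those of the independent case, so Lemma 4 applies.

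Given $W$, the number of observations in $(0,a]$ is binomial $(n-\nu,2a)$. So $U_n(a)$ has conditional mean $-aW$ and conditional variance at most $\frac14$. By Chebyshev's inequality, $P(|U_n(a)|\ge x)\ge\frac34\beta$. □

COROLLARY. *Let $C_{n,k}$ be the least constant for which $P(M_n\ge\lambda)\le C_{n,k}\lambda^{-2}\sigma^2$ holds for all $P\in\mathscr P_{n,k}$, $q\in\mathscr Q$, $\theta\le\frac12$ and $\lambda>0$. Then*
$$C_{n,2}\sim C_{n,3}\sim\frac{(\log n)^2}{4\pi^2},\qquad\sup_nC_{n,4}<\infty .$$
*For no $k$ is there a constant $C$ such that $P(M_n\ge C\lambda)\le C\lambda^{-1}E(|T_n|1_{[|T_n|\ge\lambda]})$ for all $n$, $\lambda$ and $P\in\mathscr P_{n,k}$, even when $q\equiv1$ and $\theta=\frac12$.*

PROOF. The first part combines Theorems 1, 2 and 3. For the second, take $x=C\lambda$ and $n$ large in Theorem 4, and let $\lambda\to\infty$. □

**4. An integral test for $U_n$.** We now determine what takes the place of the normalization $(2\log\log n)^{1/2}$. For a positive nondecreasing sequence $\phi=(\phi_n)$ let
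$$\Sigma_k(\phi)=\sum_n\frac{(\log n)^4}{n\phi_n^2}\quad(k=2,3),\qquad\Sigma_k(\phi)=\sum_n\frac1{n\phi_n^{p}}\quad(k\ge4).$$

THEOREM 5. *Let $k\ge2$ and $q\in\mathscr Q$.*

(a) *If $\Sigma_k(\phi)<\infty$, then every $k$-wise independent sequence satisfies $\rho_q(U_n,0)/\phi_n\to0$ with probability one.*

(b) *If $\Sigma_k(\phi)=\infty$, then there is a $k$-wise independent sequence, not depending on $q$, for which $\limsup_n\rho_q(U_n,0)/\phi_n=\infty$ with probability one.*

PROOF. Let $w_j=j^2$ if $k\le3$, and $w_j=1$ if $k\ge4$. By monotonicity, $\Sigma_k(\phi)$ is finite exactly when $\sum_j(w_j/\phi_{2^j})^p$ is finite. Replacing $\phi_{2^j}$ by $\phi_{2^{j\pm1}}$ makes no difference to this.

(a) By symmetry we may work with $\theta=\frac12$. For $2^{j-1}<m\le2^j$ we have $M_m\le2^{1/2}M^*_{2^j}$. It thus suffices to show that
$$\sum_j\big(M^*_{2^j}/\phi_{2^{j-1}}\big)^p<\infty\quad\text{a.s.}\tag{11}$$
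For $k\le3$ the series has finite mean, by (6).

Let $k\ge4$ and $n=2^j$, $j\geq2$. Let $\Omega_j$ be the event that $q(\xi_i)^{-2}\le n$ for all $i\le n$. Then
$$\sum_jP(\Omega_j^c)\le\sum_j2^jP(q(\xi_1)^{-2}>2^j)\le2\int_0^1q^{-2}\,dt,$$
so with probability one $\Omega_j$ occurs for all large $j$.

Let $\nu_n=\#\{i\le n:\xi_i\le1/n\}$, whose $p$th moment is bounded in $n$. On $\Omega_j$, the monotonicity of $q$ and (4) give
$$|S_m(t)|/q(t)\le n^{1/2}(\nu_n+\sigma),\qquad m\le n,\quad t\le1/n .$$
The range $t\ge1/n$ is covered by the terms of (7) with $t_i\ge1/n$. For these, Lemma 3 gives
$$E\sum_{i:\,t_i\ge1/n}\frac{K_n(2t_i)^p}{q(t_i)^p}\le C_p\,n^{p/2}\sum_i\Big(\frac{t_i}{q(t_i)^2}\Big)^{p/2}\le C_p\,n^{p/2}\sigma^p .$$
Hence $E\big((M^*_{2^j})^p1_{\Omega_j}\big)$ is bounded in $j$, and (11) follows.

(b) Choose $\omega_j\to\infty$ so slowly that the numbers
$$y_j=\max\{1,\ \omega_j\phi_{2^{j+1}}/w_j\}$$
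still satisfy $\sum y_j^{-p}=\infty$. The indices with $y_j>j/2$ contribute a finite amount to this sum. Discard them, together with finitely many small indices.

For each remaining $j$ there is a $k$-wise independent sample of size $2^j$ with
$$P\big(K_{2^j}(1)\ge c\,2^{j/2}w_jy_j\big)\ge c\,y_j^{-p}.\tag{12}$$
For $k\le3$ this follows from Lemma 6(ii), with $\eta=\frac14$, with $J$ as large as permitted, and with all the heights equal to $y_j$. For $k\ge4$ it follows from Theorem 4.

Use this sample for the indices $2^j<i\le2^{j+1}$, making different blocks independent, and use independent observations at all other indices. The resulting sequence is $k$-wise independent.

By (12) and the second Borel–Cantelli lemma, with probability one there are infinitely many $j$ for which some $m\in(2^j,2^{j+1}]$ satisfies
$$\sup_t|S_m(t)-S_{2^j}(t)|\ge c\,2^{j/2}\omega_j\phi_{2^{j+1}} .$$
For such $j$, either $n=m$ or $n=2^j$ has $\sup_t|U_n(t)|\ge2^{-3/2}c\,\omega_j\phi_n$. Since $q$ is bounded, (b) follows. □

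REMARK 2. The series $\Sigma_k$ diverges when $\phi_n\sim(2\log\log n)^{1/2}$, so Theorem 2 of [16] fails under $k$-wise independence for every $k$. The sequences in (b) are built from blocks of growing length. We make no claim that the test is sharp among stationary sequences.

REMARK 3. Let $m_1<m_2<\cdots$ be integers, and let $x$ and $y$ be independent uniform rv's. The fractional parts of $m_ix+y$ are pairwise independent, and the shift by $y$ changes $\sup|U_n|$ by at most a factor of two. Part (a) therefore contains the bound $\sup|U_n|=O((\log n)^{5/2+\delta})$, $\delta>0$, of [6] and [7] for the fractional parts of $m_ix$. Baker [1] lowered the exponent for these sequences to $\frac32+\delta$ by means of the Carleson–Hunt theorem. Part (b) shows that no reduction of $\frac52$ can be deduced from pairwise, or even three-wise, independence alone.
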